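# The size of complete lists of cuts for 0–1 linear inequalities

Claude

*Autonomous unpublished manuscript*

Hooker's generalized resolution turns a system of linear inequalities in $n$ 0–1 variables into a list of prime inequalities, one of which dominates any given valid cut. We ask how much shorter such a list can be if it may contain arbitrary valid cuts and $r$ of its members may be used together. For $r\le 2^{\sqrt n}$ the worst-case length is $2^{\Theta(n^2/r^2+n\log n)}$. For $r\le n/(120\log n)$, an explicit set packing system with two variables per inequality already requires length $2^{\Omega(n^2/r^2)}$. For $r\le2^{\sqrt n}$ we also find the exponent, within a constant factor, when only cuts with coefficients of absolute value at most $\Delta$ must be dominated. If moreover $\Delta\le n^{1/5}$, the trivial list of $(2\Delta+1)^n$ cuts is optimal in the worst case up to a factor $2^{o(n)}$.

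**Keywords:** Prime inequalities; cutting planes; set packing; lower bounds.

## 1. Introduction

One way to prepare a set of constraints for many inference queries is to compute a list of its consequences from which all others can be read off. For logical clauses the prime implications form such a list. Hooker [11] obtained one for 0–1 linear inequalities. He showed that resolution and diagonal sums generate a complete set of *prime inequalities*, so that each valid cut is dominated by a single listed inequality. He also showed that this can be done within restricted classes, such as extended clauses, where domination is easy to check.

The facets of a full-dimensional integer hull form a list of another kind, in which each valid cut follows from at most $n$ members. Hooker observed that prime inequalities and facets can be very different. Here we place them on one scale. Call a list of valid cuts an *$r$-basis* if each valid cut is implied, on 0–1 points, by at most $r$ members. A lower bound on the size of an $r$-basis applies to every procedure that produces one, whatever its rules of inference.

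We determine the worst-case size of a smallest $r$-basis, up to a constant factor in the exponent, for all $r\le2^{\sqrt n}$. If only cuts with coefficients of absolute value at most $\Delta$ must be dominated, where $2\le\Delta\le\infty$, the logarithm of this size has order

$$n\min\{\log\Delta,\log n\}+\frac nr\min\Big\{\log\Delta,\frac nr\Big\}.\tag{1}$$

For unrestricted cuts the size is therefore $2^{\Theta(n^2/r^2+n\log n)}$. No fixed number of premises removes the quadratic exponent, even for set packing or set covering systems with two variables per inequality. On the other hand, the size falls to $n^{O(n)}$ as soon as $r$ has order $\sqrt{n/\log n}$, far fewer premises than facets use. For small coefficients, extra premises are of almost no help in the worst case. Some systems need $3^{n-o(n)}$ listed cuts just to dominate their extended clauses, even with $2^{\sqrt n}$ premises and arbitrary coefficients in the list.

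The closest earlier results concern the two ends of the scale. Chandra and Markowsky [3] bound the largest number of prime implications between $\Omega(3^n/n)$ and $O(3^n/\sqrt n)$. A 0–1 polytope has $O((n-2)!)$ facets [8]. Bárány and Pór [1] showed that it can have $n^{\Omega(n)}$. Friedland [9] recently raised this to $(cn)^{n/2}$, and Castillo and Ferroni [2] to $(n-\lceil2\log n\rceil-1)!$. These lower bounds do not transfer to bases, because one inequality can dominate many clauses or facets.

The number of inequalities needed merely to define a set of 0–1 points is at most $2^{n-1}$ [12], and at most $n$ for set packing [5]. This is our problem with $r$ unlimited. Inference from several inequalities over 0–1 points is the rule of semantic cutting planes [7], and 0–1 inequalities are studied as a compilation language in [13]. We know of no earlier trade-off between the length of the list and the number of premises.

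Section 2 gives definitions, and section 3 treats the case $r=1$. Sections 4 and 5 contain the two lower bounds, and section 6 the upper bounds. Section 7 combines them. The last section shows that four premises give a much smaller basis when the facets have small coefficients.

## 2. Preliminaries

We use the terminology of [11]. The *extension* of a set of inequalities is the set of 0–1 points that satisfy all of them. A set *dominates* an inequality if every point of its extension satisfies that inequality. Inequalities with the same extension are *equivalent*.

Throughout, $S$ is a system in $n$ variables with nonempty extension $F$. A *valid cut* is an inequality in these variables that $S$ dominates. It is *prime* if no valid cut has an extension properly contained in its own. Logarithms are to base 2, and $n$ is taken large in asymptotic statements.

Let $T_\Delta$ be the class of integer inequalities whose left-hand coefficients have absolute value at most $\Delta$, where $\Delta$ is a positive integer or $\infty$. Thus $T_1$ consists of the extended clauses, apart from trivial inequalities. A set $B$ of valid cuts is an *$r$-basis for $S$ with respect to $T_\Delta$* if each valid cut in $T_\Delta$ is dominated by some set of at most $r$ members of $B$. The members need not lie in $T_\Delta$.

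Let $b(n,r,\Delta)$ be the size of a smallest such basis, maximized over $S$. It is nonincreasing in $r$ and nondecreasing in $\Delta$. Listing each left-hand side with its best valid right-hand side gives

$$b(n,r,\Delta)\le(2\Delta+1)^n.\tag{2}$$

We use two facts from threshold logic. First, any inequality with real coefficients is equivalent to an integer one whose coefficients and right-hand side have absolute value $2^{O(n\log n)}$ [14]. We may therefore put real inequalities in a basis. Second, the number $\tau_n$ of nonequivalent inequalities in $n$ variables satisfies $\tau_n\le2^{n^2}$ for $n\ge2$ [14], and $\log\tau_n=(1-o(1))n^2$ [16].

## 3. Prime inequalities

A 1-basis with respect to $T_\infty$ must contain an equivalent of every nontautologous prime inequality. The following system has nearly as many primes as any system can:

$$x_1\ge x_2\ge\dots\ge x_n\ge x_1.\tag{3}$$

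The count below uses the embedding of threshold functions among the chambers of the resonance arrangement noted in [10].

**THEOREM 1**

System (3) has at least $\tau_{n-2}$ nonequivalent prime inequalities. Hence $\log b(n,1,\infty)=(1-o(1))n^2$.

*Proof*

Here $F=\{\mathbf 0,\mathbf 1\}$. If $ax\ge a_0$ is valid, then $a_0\le0$ and $a_0\le a\mathbf 1$, so $ax+a(\mathbf 1-x)\ge2a_0$. The cut thus holds at one or both points of each complementary pair, and its extension has at least $2^{n-1}+1$ points. If $a\mathbf 1=0$ and $ax\neq0$ at all 0–1 points outside $F$, then $ax\ge0$ attains this number and is prime.

Write any inequality in $n-2$ variables as $a_1x_1+\dots+a_{n-2}x_{n-2}+a_{n-1}\ge0$. Perturb it, keeping its extension, so that no nonempty subfamily of $a_1,\dots,a_{n-1}$ sums to zero. Put $a_n=-(a_1+\dots+a_{n-1})$. Then $ax\ge0$ is prime, and setting $x_{n-1}=1$, $x_n=0$ recovers the original extension. So $\tau_{n-2}\le b(n,1,\infty)\le\tau_n$. □

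Counting primes says nothing about $r\ge2$. System (3) is equivalent to the equation $x_1+\dots+x_{n-1}=(n-1)x_n$, so it has a 2-basis with two members.

Counting does apply if the $r$ members must first be merged into one nonnegative linear combination, as in a rank one cut. The combinations of $r$ given inequalities have $2^{O(rn)}$ extensions, since $2^n$ hyperplanes in $\mathbb R^r$ produce at most that many sign patterns. A list $B$ that yields all primes of (3) in this way must satisfy $|B|^r2^{O(rn)}\ge\tau_{n-2}$, or

$$\log|B|\ge(1-o(1))n^2/r-O(n).$$

The exponent $n^2/r^2$ in (1) therefore cannot be reached by linear combination and rounding alone.

## 4. Set packing inequalities

The set packing system of a graph has an inequality $x_u+x_v\le1$ for each edge $uv$. Its extension consists of the incidence vectors of stable sets. We will construct a graph with a large family of valid cuts, such that any $r$ valid cuts can be given some slack simultaneously at almost no cost to the cuts in the family.

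We begin with weighted graphs $H_0,H_1,\dots$, obtained by repeated substitution into a 5-cycle. The polyhedral effect of substitution was described by Chvátal [4].

The graph $H_0$ is one vertex of weight 1. To obtain $H_i$, add to $H_{i-1}$ a path $v_1v_2v_3v_4$ of new vertices, each of weight $2^{i-1}$, and join $v_1$ and $v_4$ to all of $H_{i-1}$. For instance, $H_1$ is a 5-cycle, and the weights of $H_2$ are those of the valid cut

$$x_1+\dots+x_5+2(x_6+x_7+x_8+x_9)\le4.$$

A stable set meets at most two of the five parts $H_{i-1},v_1,\dots,v_4$. By induction its weight is at most $2^i$. Call a stable set of $H_i$ *heavy* if its weight is at least $2^i-1$. For a vector $\gamma$ we write $\gamma(A)=\sum_{v\in A}\gamma_v$.

**LEMMA 1**

Let $\gamma\ge0$, and let $\alpha$ be the maximum of $\gamma(A)$ over stable sets $A$ of $H_i$. Then some heavy set $A$ has $\gamma(A)\le(1-\varepsilon_i)\alpha$, where $\varepsilon_i=1/(2^{i+2}-3)$.

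*Proof*

For $i=0$ take the empty set. For $i\ge1$, let $\alpha'$ be the corresponding maximum in $H_{i-1}$. By induction $H_{i-1}$ has a heavy set $A'$ with $\nu=\gamma(A')\le(1-\varepsilon_{i-1})\alpha'$. The five sets

$$A'\cup\{v_2\},\quad A'\cup\{v_3\},\quad\{v_1,v_4\},\quad\{v_1,v_3\},\quad\{v_2,v_4\}$$

are heavy in $H_i$. Let $\alpha-\delta$ be the least value of $\gamma$ on them, and write $\gamma_j$ for $\gamma_{v_j}$. From $\nu+\gamma_2\ge\alpha-\delta$ and $\alpha'+\gamma_2\le\alpha$ we get $\delta\ge\alpha'-\nu\ge\varepsilon_{i-1}\alpha'$. Also,

$$2\alpha'\ge2\nu=(\nu+\gamma_2)+(\nu+\gamma_3)+(\gamma_1+\gamma_4)-(\gamma_1+\gamma_3)-(\gamma_2+\gamma_4)\ge\alpha-3\delta.$$

Hence $\alpha\le(3+2/\varepsilon_{i-1})\delta=\delta/\varepsilon_i$. □

Fix positive integers $r,L,\ell$. A *block* consists of a copy of $H_L$ and a matching with $\ell+1$ edges, every vertex of the matching being joined to every vertex of $H_L$. One matching edge is *spare*, and the other $\ell$ are *free*. Mark one end of each free edge. Let $G$ be the disjoint union of $2r$ blocks. It has $2r(4L+2\ell+3)$ vertices.

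Put $Q=\lceil2^L/\ell\rceil$. Let $q$ assign a number $q_e\in\{0,\dots,Q-1\}$ to each free edge $e$ of $G$. Define vertex weights $w_q$ as follows:

- The copies of $H_L$ keep their weights.
- Both ends of a free edge $e$ have weight $q_e$.
- Both ends of a spare edge have weight $2^L-\sum_e q_e>0$, summed over the free edges of its block.

A stable set of a block lies in $H_L$ or in the matching, and so has weight at most $2^L$. We thus have $Q^{2r\ell}$ valid cuts in $T_{2^L}$:

$$w_qx\le2r\cdot2^L.\tag{4}$$

**LEMMA 2**

Let $s=L+2+\lceil\log r\rceil$, and suppose $\ell\ge s$. Any $r$ valid cuts together dominate (4) for at most a fraction $\big((2r+1)/Q\big)^{r(\ell-s)}$ of the vectors $q$.

*Proof*

Write the cuts as $\gamma^jx\le c_j$ for $j=1,\dots,r$. Subsets of stable sets are stable, so replacing negative coefficients by zero leaves a cut valid and can only shrink its extension. We may therefore assume $\gamma^j\ge0$. Let $\alpha_{jk}$ be the maximum of $\gamma^j$ over stable sets of block $k$. Validity gives $c_j\ge\sum_k\alpha_{jk}$.

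For $j=1,\dots,r$ in turn, *reserve* a block $k(j)$ that maximizes $\alpha_{jk}$ among the blocks not yet reserved. Put $\alpha_j=\alpha_{j,k(j)}$ and $\varepsilon=2^{-L-2}$. By lemma 1, the copy of $H_L$ in block $k(j)$ has a heavy set $A_j$ with

$$\gamma^j(A_j)\le(1-\varepsilon)\alpha_j.\tag{5}$$

Let $E$ be the set of $r\ell$ free edges in the unreserved blocks. For $e\in E$, let $p^j_e$ be the coefficient in $\gamma^j$ of the marked end of $e$. The marked vertices of a block form a stable set, so the choice of $k(j)$ gives

$$p^j(E)\le r\alpha_j.\tag{6}$$

Call $y\in\{0,\pm1\}^E$ *quiet* if $|p^jy|\le\varepsilon\alpha_j$ for every $j$. We claim that if the $r$ cuts dominate (4), then

$$\Big|\sum_{e\in E}q_ey_e\Big|\le r\quad\text{for every quiet }y.\tag{7}$$

To prove this, form a stable set $X$ from $A_1,\dots,A_r$ and one end of each matching edge in the unreserved blocks. On $e\in E$, use the marked end if $y_e=-1$ and the unmarked end otherwise. Starting from the incidence vector of $X$, add $y_e$ at the marked end of each $e\in E$. The result is a 0–1 vector $x$. By (5),

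$$\gamma^jx=\gamma^j(X)+p^jy\le\sum_k\alpha_{jk}-\varepsilon\alpha_j+p^jy\le c_j$$

for every $j$. So $x$ must satisfy (4). But the $A_j$ are heavy, and hence

$$w_qx\ge r(2^L-1)+r2^L+\sum_{e\in E}q_ey_e.$$

Therefore $\sum_e q_ey_e\le r$. The same holds for $-y$, and (7) follows.

Next, every set $E'\subseteq E$ of more than $rs$ edges supports a nonzero quiet vector. Divide each interval $[0,r\alpha_j]$ into $2^s$ equal pieces, which have length at most $\varepsilon\alpha_j$. By (6) and the pigeonhole principle, two distinct subsets of $E'$ have their $p^j$-sums in the same piece for every $j$. The difference of their incidence vectors is quiet.

Now start with $E$. While more than $rs$ edges remain, choose a nonzero quiet vector supported on the remaining edges and delete one edge of its support. This deletes $r(\ell-s)$ edges. Fix $q$ on all other free edges of $G$, and consider the deleted edges in reverse order. When $e$ is reached, its quiet vector has $y_e=\pm1$, and $q$ is already fixed on the rest of the support. So (7) leaves at most $2r+1$ values for $q_e$. □

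**THEOREM 2**

Let $n\ge2$, and suppose that $L=\lfloor\min\{\log\Delta,\,n/(40r)\}\rfloor$ is at least $2\log n$. There is a graph on $n$ vertices for whose set packing system every $r$-basis with respect to $T_\Delta$ has at least $2^{nL/(30r)}$ members. In particular, for $\Delta=\infty$ and $r\le n/(120\log n)$, it has $2^{\Omega(n^2/r^2)}$ members.

*Proof*

Take $\ell=\lfloor n/(8r)\rfloor$. Since $n/r\ge40L\ge80$, we have $\ell\ge5L$, $\ell\ge n/(9r)$ and $s\le2L$. The graph $G$ has at most $n/5+n/2+6r\le n$ vertices. Pad it with isolated vertices. Setting their variables to zero turns a basis for the padded graph into a basis $B$ for $G$.

Each cut (4) is dominated by one of the $|B|^r$ ordered $r$-tuples from $B$. Lemma 2 therefore gives

$$|B|\ge\Big(\frac Q{2r+1}\Big)^{\ell-s}\ge\Big(\frac{2^L}{3r\ell}\Big)^{\ell-s}.$$

Here $3r\ell\le n\le2^{L/2}$ and $\ell-s\ge3\ell/5\ge n/(15r)$. □

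Complementing all variables gives the same bound for set covering inequalities $x_u+x_v\ge1$, and thus for logical clauses with two literals.

## 5. Inequalities with small coefficients

We now show that (2) is nearly exact for small $\Delta$. The system will be random, and it may have exponentially many clauses. The use of large deviation estimates for random 0–1 polytopes goes back to [6] and [1], and an $\varepsilon$-net argument related to ours appears in [9]. What we need in addition is that no valid cut removes even a small share of the points from many of the halfspaces constructed.

Use the coordinates $\xi=2x-\mathbf 1\in\{\pm1\}^n$. For $a\in[-1,1]^n$ let $\varphi(a)=\sum_i\ln\cosh a_i$, so that $\sum_\xi e^{a\xi}=2^ne^{\varphi(a)}$. Let $m_a$ be the mean of $a\xi$ when $\xi$ has probability $2^{-n}e^{a\xi-\varphi(a)}$. Put $\theta_a=m_a-2\sqrt n$, and define the *cap*

$$C_a=\{\xi\in\{\pm1\}^n: a\xi>\theta_a\}.$$

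**LEMMA 3**

Every cap is nonempty, and

$$|C_a\cap C_{a'}|\le2e^{4\sqrt n-\|a-a'\|_2^2/20}\sqrt{|C_a|\,|C_{a'}|}.$$

*Proof*

Under the distribution above, the coordinates are independent and $a\xi$ has variance at most $n$. By Chebyshev's inequality, $\theta_a<a\xi<\theta_a+4\sqrt n$ with probability at least $3/4$. Each point in this range has probability at most $2^{-n}e^{\theta_a+4\sqrt n-\varphi(a)}$. Hence

$$2^ne^{\varphi(a)-\theta_a}\le2e^{4\sqrt n}|C_a|.\tag{8}$$

On the other hand,

$$|C_a\cap C_{a'}|\le\sum_\xi e^{((a+a')\xi-\theta_a-\theta_{a'})/2}=2^ne^{\varphi((a+a')/2)-(\theta_a+\theta_{a'})/2}.$$

The second derivative of $\ln\cosh$ exceeds $2/5$ on $[-1,1]$, so

$$\varphi\big((a+a')/2\big)\le\big(\varphi(a)+\varphi(a')\big)/2-\|a-a'\|_2^2/20.$$

Now apply (8) to $a$ and $a'$. □

**THEOREM 3**

Uniformly for $1\le\Delta\le n^{1/5}$ and $1\le r\le2^{\sqrt n}$, we have $b(n,r,\Delta)\ge(2\Delta+1)^n2^{-o(n)}$.

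*Proof*

Consider the $(2\Delta+1)^n$ vectors $a\in[-1,1]^n$ with $\Delta a$ integral. Choose greedily a family in which any two differ in more than $h=\lceil200n^{9/10}\rceil$ coordinates. Each choice excludes at most $(n(2\Delta+1))^h=2^{o(n)}$ vectors. Distinct chosen vectors satisfy $\|a-a'\|_2^2\ge h/\Delta^2\ge200\sqrt n$.

Losing a further factor $n+1$, we obtain a subfamily $\mathcal A$ and a number $M\ge1$ with $M\le|C_a|<2M$ for all $a\in\mathcal A$. Thus $|\mathcal A|\ge(2\Delta+1)^n2^{-o(n)}$. By lemma 3, two of these caps share at most $4e^{-6\sqrt n}M$ points.

Put each point in $F$ independently with probability $1/(4M)$. Each of the caps meets $F$ with probability less than $1/2$. By Markov's inequality, the following holds with probability at least $1/3$:

(i) $F$ is disjoint from $C_a$ for at least a quarter of the $a\in\mathcal A$.

A given set of at least $4n^2M$ points misses $F$ with probability at most $e^{-n^2}$. Since $\tau_n\le2^{n^2}$, the following holds with probability $1-o(1)$:

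(ii) Every inequality violated by at least $4n^2M$ points is violated by a point of $F$.

Fix $F$ with both properties, and let $S$ have one clause excluding each point outside $F$.

Put $t=5rn^2$. Suppose an inequality is violated by at least $M/r$ points in each of $t$ of the caps. By inclusion and exclusion, the number of points violating it is at least

$$tM/r-\binom t2\,4e^{-6\sqrt n}M\ge4n^2M,$$

where we used $r\le2^{\sqrt n}$. By (ii) it is not valid. Since $|\mathcal A|\ge t$, this applies to $0\ge1$, so $S$ is feasible.

For each $a$ in (i), the inequality $a\xi\le\theta_a$ is valid. In the variables $x$, after scaling and rounding its right-hand side, it belongs to $T_\Delta$. If at most $r$ members of a basis dominate it, every point of $C_a$ violates one of them. Some member is then violated by at least $M/r$ points of $C_a$. A valid cut can do this for fewer than $t$ caps, so the basis has at least $|\mathcal A|/(4t)$ members. Finally, $t=2^{o(n)}$. □

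## 6. Constructing a basis

Put $d=n+1$ and $\hat x=(1,x)$, and identify the inequality $w\hat x\ge0$ with the vector $w\in\mathbb R^d$. A *frame* is a sequence $(f_1,\dots,f_k)$ of at most $d$ valid cuts. We first express every cut, with multipliers of comparable size, in one of a small number of frames. The volume count adapts Bárány's argument for bounding the number of facets of a 0–1 polytope (see [15]).

**LEMMA 4**

Let $1\le r\le n$. There is a family of $n^{O(n)}$ frames such that every valid integer $w\ne0$ with $\|w\|_\infty\le2^{n^2}$ can be written, in one of them, as

$$w=\sum_i\lambda_if_i,\qquad3r\le\lambda_i<6r,\qquad\sum_i\|f_i\|_1\le\|w\|_1.$$

*Proof*

Fix one of the $2^d$ sign vectors $\sigma$. Let $V$ consist of the origin, the points $\hat x$ for $x\in F$, and the signed unit vectors $\sigma_je_j$. Its convex hull $\Pi$ is a $d$-dimensional polytope in $[-1,1]^d$. The cone $C$ of vectors that are nonnegative on $V$ consists of the valid cuts in the closed orthant of $\sigma$.

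For $w\in C$, let $\Phi(w)$ be the face of $\Pi$ on which $w$ vanishes. It contains the origin, and it equals $\Pi$ only if $w=0$. For each proper face $\Phi$ containing the origin, fix a facet containing $\Phi$ and an integer inner normal $f_\Phi$ of that facet. Then $f_\Phi\in C$, and by Cramer's rule we can take $\|f_\Phi\|_\infty\le d!$.

Given $w\ne0$ in $C$, set

$$f_1=f_{\Phi(w)},\qquad\lambda_1=\min\{wz/f_1z: z\in V,\ f_1z>0\}>0.$$

Then $w-\lambda_1f_1$ lies in $C$. It vanishes on $\Phi(w)$ and also at a point $z_1\in V$ with $f_1z_1>0$. Repeat with this remainder. The faces increase strictly, so we reach $w=\sum\lambda_if_i$ in at most $d$ steps.

The $f_i$ are linearly independent, because $f_iz_i>0$ while all later $f_j$ vanish at $z_i$. They lie in one orthant, so $\sum\lambda_i\|f_i\|_1=\|w\|_1$.

The sequence $(f_i)$ is determined by $\sigma$ and a chain of faces. Each chain is one of the $2^{d+1}$ subchains of some *flag* $\Phi_0\subset\dots\subset\Phi_d$ with $\dim\Phi_i=i$. To count flags, triangulate $\Pi$ using its vertices. Each $d$-simplex has volume at least $1/d!$, so there are at most $2^dd!$ of them. The triangulation restricts to every face. Given a flag, we can therefore choose nested simplices of the triangulation, the $i$th of dimension $i$ and contained in $\Phi_i$. Their affine hulls determine the flag. Hence there are at most $2^dd!\,(d+1)!$ flags, and $n^{O(n)}$ sequences.

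Finally, for $w$ as in the statement, Cramer's rule expresses each $\lambda_i$ as a ratio of positive integers of size $2^{n^{O(1)}}$. Multiply each $f_i$ by the power of two that brings $\lambda_i$ into $[3r,6r)$. There are $n^{O(1)}$ possible powers for each $i$, so the number of frames remains $n^{O(n)}$. The norm bound holds because now $\lambda_i\ge1$. □

The next step distributes the digits of the multipliers among $r$ cuts, which reproduces $w$ up to a small error. For unrestricted $w$ we also perturb the cuts at random. A point misclassified because of the error must lie close to all $r$ hyperplanes at once, and this is unlikely. The digits and the perturbations each reduce the exponent by a factor of about $r$.

**THEOREM 4**

Uniformly for $2\le r\le n$:

(a) $\log b(n,r,\infty)\le n^2/(r(r-1))+O(n\log n)$.

(b) If $\Delta\le2^n$, then $\log b(n,r,\Delta)\le(n/r)\log\Delta+O(n\log n)$.

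*Proof*

In (a), every nontautologous valid cut is equivalent to one covered by lemma 4. In (b), such a cut has constant term at most $n\Delta$ in absolute value. So $\|w\|_1\le2n\Delta$, and the lemma applies directly. It suffices to treat each frame separately.

Fix a frame $(f_1,\dots,f_k)$, and put $y(x)=(f_1\hat x,\dots,f_k\hat x)$. For every $\mu\ge0$, the inequality $\mu y(x)\ge0$ is valid. The cut to be dominated is $\lambda y(x)\ge0$, with $\lambda\in[3r,6r)^k$.

Let $N\ge2$ be an integer. Expansion in base $N$ gives

$$\lambda=v_1+\sum_{j=2}^rN^{1-j}v_j+\rho.$$

Here all $v_j$ have coordinates in $\frac1N\mathbb Z$, with $v_1\in[3r,6r)^k$ and $v_2,\dots,v_r\in[0,1)^k$, while $\rho\in[0,N^{-r})^k$. Put $\kappa_j=1+N^{1-j}\in[1,2]$. Given $u=(u_2,\dots,u_r)$ with each $u_j\in[0,1]^k$, define

$$\mu_j=v_j+u_j\quad(2\le j\le r),\qquad\mu_1=v_1-\sum_{j=2}^rv_j-\sum_{j=2}^r\kappa_ju_j.$$

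These vectors are nonnegative, so the $r$ cuts

$$\mu_jy(x)\ge0,\qquad j=1,\dots,r,\tag{9}$$

are valid. Moreover,

$$\mu_1+\sum_{j=2}^r\kappa_j\mu_j=\lambda-\rho.\tag{10}$$

For fixed $u$, at most $r(6rN)^d$ different cuts appear in (9) as $\lambda$ varies, because $v_1-\sum_{j\ge2}v_j$ has coordinates in $[0,6r)\cap\frac1N\mathbb Z$.

For (b), take $u=0$ and $N=\lceil(4n\Delta)^{1/r}\rceil$. Lemma 4 gives $\|y(x)\|_1\le2n\Delta$, so $|\rho y(x)|\le1/2$. If $x$ satisfies (9), then (10) gives $w\hat x\ge-1/2$. Since $w\hat x$ is an integer, it is nonnegative. The total number of cuts used is $n^{O(n)}N^d$, which proves (b).

For (a), take $N=\lceil d\,2^{d/(r(r-1))}\rceil$. Suppose a 0–1 point $x$ satisfies (9) but has $\lambda y<0$, where $y=y(x)$. Then $y\ne0$. Multiplying (10) by $y$ gives a sum of nonnegative terms that is less than $-\rho y$. Hence

$$0\le(v_j+u_j)y\le dN^{-r}\|y\|_\infty,\qquad j=2,\dots,r.\tag{11}$$

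Call $u$ *good* for $(v_2,\dots,v_r)$ if no 0–1 point with $y(x)\neq0$ satisfies (11). For a good $u$, the cuts (9) dominate $\lambda y(x)\ge0$.

Choose $u$ uniformly at random. Fix $x$ with $y\ne0$, and a coordinate at which $|y_i|$ is largest. Conditioning on the other coordinates of $u_j$ shows that the $j$th condition in (11) has probability at most $dN^{-r}$. The conditions are independent for different $j$. So $u$ fails to be good with probability at most

$$2^n(dN^{-r})^{r-1}\le1/2.$$

There are at most $N^{dr}$ tuples $(v_2,\dots,v_r)$. With positive probability, $\lfloor dr\log N\rfloor+1=n^{O(1)}$ independent choices of $u$ include a good one for every tuple. Fix such choices, and list all the resulting cuts (9). Over all frames this gives $n^{O(n)}N^d$ cuts, which proves (a). □

Theorem 4 bounds the size of a basis. It does not supply an efficient way to find the $r$ members needed for a given cut.

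## 7. The main result

**THEOREM 5**

For all sufficiently large $n$, all $1\le r\le2^{\sqrt n}$ and all $2\le\Delta\le\infty$, the ratio of $\log b(n,r,\Delta)$ to

$$n\min\{\log\Delta,\log n\}+\frac nr\min\Big\{\log\Delta,\frac nr\Big\}$$

lies between two positive absolute constants.

*Proof*

Call the two terms $t_1$ and $t_2$. For $\Delta\le n$ the upper bound follows from (2). Suppose then that $\Delta>n$, so $t_1=n\log n$. For $r=1$, use (2) and $\tau_n\le2^{n^2}$. For $2\le r\le n$, use theorem 4(b) if $\log\Delta\le n/r$, and theorem 4(a) otherwise. For $r>n$, theorem 4(a) gives $b(n,r,\Delta)\le b(n,n,\infty)=n^{O(n)}$.

For the lower bound, theorem 3 with coefficient bound $\min\{\Delta,\lfloor n^{1/5}\rfloor\}$ gives $\log b(n,r,\Delta)=\Omega(t_1)$. Let $L$ be as in theorem 2. If $L\ge2\log n$, that theorem gives $\log b(n,r,\Delta)=\Omega(t_2)$. Otherwise $\min\{\log\Delta,n/r\}\le40(L+1)=O(\log n)$. This minimum is also at most $\log\Delta$, so $t_2=O(t_1)$. □

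Theorem 1 gives the leading constant for $r=1$ and $\Delta=\infty$, and theorem 3 gives it for $\Delta\le n^{1/5}$. We have not determined it for fixed $r\ge2$ and $\Delta=\infty$.

## 8. Systems whose facets have small coefficients

For fixed $r$, the construction in section 4 relies on exponentially large weights. Once $r\ge4$ this feature is unavoidable: a full-dimensional system whose $r$-bases all have size $2^{\Omega(n^2)}$ must have a facet that needs coefficients of size $2^{\Omega(n)}$.

**THEOREM 6**

Suppose the convex hull of $F$ is full-dimensional and its facets are defined by inequalities in $T_\Gamma$. Then $S$ has a 4-basis with respect to $T_\infty$ of size $(n\Gamma)^{O(n)}$.

*Proof*

Carry out the decomposition in lemma 4 with the unit vectors omitted from $V$ and without the final scaling. Now $\Pi$ is a $d$-dimensional pyramid, and its facets through the origin correspond to the facets of the convex hull of $F$. We obtain $n^{O(n)}$ frames of facet inequalities in $T_\Gamma$, such that every nontautologous valid cut is $\lambda y(x)\ge0$ in one of them, with $\lambda>0$.

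Fix a frame. Each facet inequality is tight at a 0–1 point, so the $y_i(x)$ are integers of absolute value at most $W=n\Gamma$. Put $D=dW$, $M=2D$ and $\Lambda=4M^2$. Say that index $i$ has *level* $s$ if $\Lambda^s\le\lambda_i<\Lambda^{s+1}$. It suffices to find two cuts that force the terms of $\lambda y$ with even level to have a nonnegative sum. The odd levels are treated in the same way.

Every integer that is at least $4M^2$ is a combination of $M$ and $M+1$ with positive integer coefficients. For $i$ of level $s$ we can therefore write

$$\lambda_i=\Lambda^{s-1}\big(Mg_i+(M+1)h_i+\rho_i\big),$$

with integers $1\le g_i,h_i\le\Lambda^2$ and $0\le\rho_i<1$.

Let $y^s$ be $y$ with all coordinates outside level $s$ set to zero, and put $u_i=(2W+1)^{-i}$. If $y^s\ne0$, then $0<|uy^s|<1/2$, so neither $(g+u)y^s$ nor $(h-u)y^s$ vanishes. Let $s_1<s_2<\cdots$ be the nonempty even levels. Consider the valid cuts

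$$\sum_jK^j(g+u)y^{s_j}\ge0,\qquad\sum_jK^j(h-u)y^{s_j}\ge0,\tag{12}$$

where $K$ is so large that at each 0–1 point the last nonzero term determines the sign of each sum.

Suppose $x$ satisfies (12). If $y^s=0$ for all even $s$, there is nothing to prove. Otherwise let $s$ be the highest even level with $y^s\ne0$. Then $(g+u)y^s>0$ and $(h-u)y^s>0$. So the integers $gy^s$ and $hy^s$ are nonnegative and have positive sum. Level $s$ therefore contributes at least $\Lambda^{s-1}(M-D)=\Lambda^{s-1}D$ to $\lambda y$. The lower even levels have $\lambda_i<\Lambda^{s-1}$ and together contribute at least $-\Lambda^{s-1}D$. The total over even levels is nonnegative, as required.

The cuts (12) are determined by the frame, the ordered partition of the even-level indices, and the integers $g_i,h_i$. There are $(n\Gamma)^{O(n)}$ choices. □

For instance, the stable set polytope of a perfect graph is described by clique and nonnegativity inequalities [4]. Its set packing system therefore has a 4-basis of size $n^{O(n)}$, whereas the graphs of theorem 2 require $2^{\Omega(n^2)}$.
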